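# A complexity dichotomy for state space models with normal mixture errors

Claude

*Autonomous unpublished manuscript*

## Summary

The likelihood of a state space model with normal mixture errors is a sum over exponentially many sequences of indicator variables. For states of fixed dimension, we determine which error distributions allow this sum to be computed in polynomial time for all data and all time-varying coefficients. If the mixture is within a constant factor of a log-concave distribution, the log likelihood and the posterior probabilities of the indicators can be computed deterministically, in time polynomial in the length of the input and the number of digits required. The indicators can then also be generated exactly in expected polynomial time. For every other finite mixture there is a state dimension at which approximating the likelihood is NP-hard.

The algorithm extends to zero-mean models with switching coefficients and unknown variances having proper inverse gamma priors, provided that the covariance matrix of the observations is always within a polynomial factor of that of a Gaussian reference model. With proper priors this covers both examples of Carter & Kohn (1996), for all data. At given variances, the likelihood of their robust regression model is NP-hard to approximate, but becomes tractable once the largest outlier and the largest jump may coincide. The results concern worst-case complexity, and the polynomial bounds are too large for practical use.

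*Some key words:* Change point; Exact sampling; Gram–Charlier series; Kalman filter; Log-concavity; NP-hardness; Outlier.

## 1. Introduction

Normal mixtures are a standard way of bringing outliers, level shifts and skewed errors into a linear state space model: Harrison & Stevens (1976), Gordon & Smith (1990), Shephard (1994). The Kalman filter applies once the component indicators are known, but $n$ observations and $q$ components give $q^n$ indicator sequences. Carter & Kohn (1996) explore them with a sampler that integrates out the states and costs $O(n)$ operations per sweep. They characterise when it converges, but do not bound the number of sweeps. This leaves open the question behind their paper: for which models is an exact Bayesian analysis tractable?

Direct evaluation is usually regarded as infeasible (Whiteley, Andrieu & Doucet, 2010, § 3). Lerner & Parr (2001) show that approximate inference in conditionally Gaussian chains is NP-hard when the conditional distributions can be chosen freely. On the other hand, numerical filters work well in low dimensions when the relevant densities can be resolved with a moderate grid or basis (Kitagawa, 1987; Huang, Li & Yao, 2026). We know of no earlier classification of the error distributions, and of no polynomial bound valid for all data and for static, explosive or nearly deterministic state equations. We provide both.

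The algorithm corrects a Gaussian reference model by a truncated series, in the spirit of Sorenson & Stubberud (1968). The series is summed over all indicator sequences by a recursion on polynomials, built on the disturbance smoother (Koopman, 1993). Exponential tilting, as in Daniels (1954), removes the dependence on the size of the data. The hardness proofs follow Lerner & Parr in encoding a subset sum, but must build the discrete choices from a prescribed error distribution.

Section 2 states the main results, and §§ 3 and 4 apply them to robust regression and to change point and switching models. Section 5 gives the algorithm. Appendix 1 relates the tractable mixtures to log-concavity, and Appendix 2 proves hardness for the others.

## 2. Model, assumptions and main results

Consider the model

$$y_i=h_i'x_i+\gamma_i'u_i,\qquad x_i=F_ix_{i-1}+\Gamma_iu_i\qquad(i=1,\ldots,n),\tag{2·1}$$

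with $y_i$ scalar, $x_i$ of dimension $m$ and $x_0=0$. The indicators $K=(K_1,\ldots,K_n)$ form a Markov chain on $\{1,\ldots,q\}$. Given $K$, the $u_i$ are independent $N(\mu_i,\Sigma_i)$, where $\Sigma_i$ may be singular. A random initial state is included in $u_1$. Each of $h_i,\gamma_i,F_i,\Gamma_i,\mu_i$ and $\Sigma_i$ is a known function of $i$ and $K_i$.

Write $Y:=(y_1,\ldots,y_n)'$ and $\mathscr K:=\{K:p(K)>0\}$. Let $M_K$ and $V_K$ be the mean and covariance matrix of $Y$ given $K$. Throughout, $V_K$ is nonsingular for $K\in\mathscr K$. Normal densities are written $N(\cdot\,;M,V)$, and $A\leqslant B$ means that $B-A$ is positive semidefinite.

*Assumption* 1. The dimension $m$ is fixed. The data, coefficients and transition probabilities are rational and are listed for each $i$. The input occupies $L$ bits.

Assumption 1 is always in force, and time is measured in bit operations.

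*Definition* 2·1. The posterior is *computable in time polynomial in $N$* if both of the following hold.

(i) A deterministic algorithm returns $\log p(Y)$, and $\mathrm{pr}(K\in\mathscr A\mid Y)$ for any given product set $\mathscr A=\mathscr A_1\times\cdots\times\mathscr A_n$, with absolute error at most $\varepsilon$, in time polynomial in $N$ and $\log(1/\varepsilon)$.

(ii) A randomised algorithm generates $K$ exactly from $p(K\mid Y)$ in expected time polynomial in $N$.

The first two theorems compare (2·1) with a Gaussian model.

*Assumption* 2. The input includes a number $\kappa\geqslant1$ and a reference model of the form (2·1), with zero means and no indicators, whose observations have a covariance matrix $S$ satisfying $V_K\leqslant S\leqslant\kappa V_K$ for all $K\in\mathscr K$.

**Theorem 2·1.** *Suppose that Assumption 2 holds, and that a number $\chi$ is given with $(Y-M_K)'S^{-1}(Y-M_K)\leqslant\chi$ for all $K\in\mathscr K$. Then the posterior is computable in time polynomial in $L+\kappa+\chi$. The polynomial has degree $O(m)$.*

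When the variances are unknown, no bound on the data is needed.

**Theorem 2·2.** *Let $\mu_i=0$ and $\Sigma_i=\Sigma_{0i}+\sigma^2\Sigma_{1i}+\tau^2\Sigma_{2i}$, with positive semidefinite terms, so that $V_K=V_{0K}+\sigma^2V_{1K}+\tau^2V_{2K}$. Suppose that:*

(i) *$V_{1K}+V_{2K}$ is nonsingular for $K\in\mathscr K$;*

(ii) *$K$, $\sigma^2$ and $\tau^2$ are independent a priori, and the variances have proper inverse gamma priors with fixed rational shapes;*

(iii) *Assumption 2 holds for all $\sigma^2,\tau^2>0$, with a single $\kappa$ and a reference model depending on the variances in the same way.*

*Then, for every $Y$, the posterior with the variances integrated out is computable in time polynomial in $L+\kappa$.*

A single unknown variance is the case $\Sigma_{2i}=0$.

To state the dichotomy, fix a mixture

$$G=\sum_{k=1}^qp_kN(\alpha_k,\Omega_k)$$

on $\Re^d$, with rational parameters and all $p_k>0$. Without loss of generality, $G$ is not concentrated on a hyperplane. A *$G$-model* is a model (2·1) in which:

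- the $K_i$ are independent with probabilities $p_k$;
- $u_i=(e_i',v_i')'$, where $e_i\sim N(\alpha_k,\Omega_k)$ given $K_i=k$, and $v_i$ is an independent standard normal vector;
- $h_i,\gamma_i,F_i$ and $\Gamma_i$ vary arbitrarily with $i$, but do not depend on $K$.

*Definition* 2·2. The mixture $G$ is *dominated* if one of its covariance matrices, $\Omega$ say, is nonsingular and, for every $k$,

$$\Delta_k:=\Omega-\Omega_k\geqslant0,\qquad\alpha_k\in\mathscr C+\mathrm{range}(\Delta_k).$$

Here $\mathscr C$ is the convex hull of the means of the *widest* components, those with $\Omega_k=\Omega$.

**Theorem 2·3.** (i) *If $G$ is dominated and every $\Omega_k$ is nonsingular, then for each fixed $m$ the posterior of a $G$-model is computable in time polynomial in $L$.*

(ii) *Otherwise, for $G$-models with $m=d+2$, it is NP-hard to approximate $\log p(Y)$ to within $1$. Moreover, unless* NP = RP, *no algorithm generates $K$ within total variation distance $\frac12$ of $p(K\mid Y)$ in expected polynomial time.*

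(iii) *The condition in* (i) *holds if and only if $C^{-1}\Pi\leqslant G\leqslant C\Pi$ for some log-concave probability measure $\Pi$ and constant $C$.*

An unknown scale moves the boundary.

**Theorem 2·4.** *Let all $\alpha_k=0$, and multiply all error variances of a $G$-model by an unknown $\sigma^2$ with a prior as in Theorem 2·2. If every $\Omega_k$ is nonsingular, the posterior is computable in time polynomial in $L$. Otherwise, for $m=d+2$, it is NP-hard to approximate $\log p(Y)$ to within $1$.*

The positive statements are proved in § 5, Theorem 2·3(iii) in Appendix 1, and the hardness statements in Appendix 2.

*Remark* 2·1. Every univariate mixture with positive variances is dominated, and so is every product of such mixtures. Theorem 2·3(i) therefore covers models driven by independent scalar errors of this kind, including Shephard's (1994) approximation to the stochastic volatility model. No stability, observability or controllability is required. In contrast, a mixture of $N\{0,\mathrm{diag}(100,1)\}$ and $N\{0,\mathrm{diag}(1,100)\}$ is not dominated.

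*Remark* 2·2. The hard instances have exponentially large $\kappa$ or $\chi$. By Theorem 2·1, superpolynomial values are unavoidable unless P = NP. For zero means one may take $\chi=Y'S^{-1}Y$, which is stochastically at most $\chi^2_n$ when the data come from the model.

*Remark* 2·3. The degree $O(m)$ in Theorem 2·1 cannot be replaced by $o(m)$ under the exponential time hypothesis. That hypothesis implies that, for some $c>0$, one-in-three satisfiability with $N$ variables and $O(N)$ clauses cannot be decided in time $2^{cN}$ (Schaefer, 1978; Impagliazzo, Paturi & Zane, 2001).

Each clause requires its number of true literals to equal one. Divide these equations into $m$ equal groups, and combine each group into one equivalent equation using multipliers $1,4,16,\ldots$. Let uniform indicators be the truth values, entering through the $\mu_i$, and let the state accumulate the $m$ left sides. Observe these at the end with noise variance $1/(4N)$, taking the right sides as data and making the earlier observations pure noise. Up to a known factor, the likelihood is at least $2^{-N}$ if the formula is satisfiable and at most $e^{-2N}$ otherwise. Here $\kappa=1$ and $\chi=2^{O(N/m)}$, which proves the claim.

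## 3. Robust regression with outliers and jumps

In the regression model of Carter & Kohn (1996, § 3), a function $f$ is observed at $t_1\leqslant\cdots\leqslant t_n$ with independent $N(0,\sigma^2K_{1i})$ errors. On $(t_{i-1},t_i)$, its second derivative is white noise of intensity $\tau^2K_{2i}$. The state consists of $f$ and its slope. We give the state at $t_1$ the prior $N(0,cI_2)$, with $c$ part of the input; Carter & Kohn let $c\to\infty$.

The pairs $K_i=(K_{1i},K_{2i})$ are independent, with possible values $(1,1)$, $(10,1)$, $(100,1)$ and $(1,10^j)$ for $j=1,\ldots,6$. Thus an outlier never coincides with a jump. This restriction was adopted for computational convenience, but its effect on worst-case complexity is the opposite.

**Theorem 3·1.** *Let the design points and data be arbitrary.*

(i) *If $\sigma^2$ and $\tau^2$ have priors as in Theorem 2·2, the posterior is computable in time polynomial in $L$.*

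(ii) *If $\sigma^2$ and $\tau^2$ are given in the input, it is NP-hard to approximate $\log p(Y)$ to within $1$.*

(iii) *If they are given, and the value $(100,10^6)$ also has a fixed positive prior probability, the posterior is computable in time polynomial in $L$.*

All our reductions start from the NP-complete partition problem: given positive integers $w_1,\ldots,w_N$, decide whether $\sum s_jw_j=0$ for some signs $s_j$ (Garey & Johnson, 1979).

For $x=(x_0,\ldots,x_J)'$, let $(\nabla x)_a=x_{a-1}-2x_a+x_{a+1}$ for $0<a<J$. Let $R$ be tridiagonal of order $J-1$, with diagonal entries 4 and adjacent entries 1, and put

$$\langle x,\tilde x\rangle:=(\nabla x)'R^{-1}\nabla\tilde x,\qquad\|x\|^2:=\langle x,x\rangle.$$

The least integrated squared second derivative of a function with $f(a)=x_a$ for all $a$ is $6\|x\|^2$ (Green & Silverman, 1994, Ch. 2).

**Lemma 3·1.** *Given $w_1,\ldots,w_N$, let $J=4N+4$. One can compute in polynomial time rationals $q_0$ and $z_a\geqslant0$, with $z_a=0$ unless $3\leqslant a\leqslant J-3$, such that*

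$$\min_{x_a=\pm z_a}\|x\|^2=q_0+\min_s\Big(\sum_js_jw_j\Big)^2.$$

*Proof.* Let $b_j$ have entries $(1,4,1)$ on the triple $\{4j-1,4j,4j+1\}$ and zeros elsewhere. Then $R^{-1}\nabla b_j$ has entries $(1,-2,1)$ on that triple and zeros elsewhere, so

$$\langle b_j,x\rangle=x_{4j-2}-4x_{4j-1}+6x_{4j}-4x_{4j+1}+x_{4j+2}.\tag{3·1}$$

In particular, $b_j$ is orthogonal to every vector supported on the other triples.

Changing signs of coordinates in $\sum b_j$ gives a vector $\sum s_j(b_j-2g_j)$, where $g_j$ is the indicator vector of $n_j\in\{0,1,2\}$ end points of triple $j$. By (3·1), its squared norm is

$$16N+16\sum n_j+4\Big\|\sum s_jg_j\Big\|^2.\tag{3·2}$$

This equals $16N$ if the signs are constant on each triple, and is at least $16N+16$ otherwise.

For $a\leqslant b$ we have $(R^{-1})_{ab}=\phi_a\psi_b$, where $\phi$ and $\psi$ are linearly independent rational solutions of $\phi_{a-1}+4\phi_a+\phi_{a+1}=0$. Choose $r_j$ supported on $\{4j,4j+1\}$ with $\phi'r_j=\psi'r_j=w_j/6$. Since $\nabla\phi=-6\phi$ and $\nabla\psi=-6\psi$, it follows that $\langle r_j,r_k\rangle=w_jw_k$ for $j<k$.

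Take $z=\sum(Hb_j+r_j)$. By (3·2), a sufficiently large $H$ with polynomially many bits makes $z$ nonnegative and forces the optimal signs to be constant on each triple. For such signs,

$$\|x\|^2=\sum_j\big(\|Hb_j+r_j\|^2-w_j^2\big)+\Big(\sum_js_jw_j\Big)^2.\qquad\square$$

*Proof of Theorem* 3·1. The model with $K_i=(100,10^6)$ for all $i$ is a reference model with $\kappa=10^6$. Hence (i) follows from Theorem 2·2, and (iii) from Lemma 5·4 below.

For (ii), let $Q_K:=Y'V_K^{-1}Y$. If the data are multiplied by $B$, the log likelihood differs from $-\frac12B^2\min_KQ_K$ by at most a polynomial in the original input length. It therefore suffices to show that computing $\min_KQ_K$ to polynomially many digits is NP-hard. Increasing a variance cannot increase $Q_K$. So only the values $\mathsf O=(100,1)$ and $\mathsf J=(1,10^6)$ need be considered, and we may take $K_1=\mathsf O$.

Set $\sigma^2=1$ and $\rho_a=(201/99)z_a$, with $z$ from Lemma 3·1. Large numbers $\tau$, $c$ and $\eta$ will be chosen in that order. Place a *main* observation at each of $0,1,\ldots,J$. Wherever $z_a>0$, add two *extra* observations at $a+\delta_a$ and $a+2\delta_a$, where

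$$(10^6-1)\tau^2\eta^2\delta_a=0{\cdot}99\rho_a^2.\tag{3·3}$$

Let $Z$ equal zero at the main observations, and $\rho_a,-\rho_a$ at each extra pair. Let $\lambda$ have entries $\eta,-\eta,-\eta,\eta$ at times $0,1,J-1,J$, and zeros elsewhere. Let $K^0$ equal $\mathsf J$ at all main observations after the first, and $\mathsf O$ elsewhere. The data are

$$Y=V_{K^0}\lambda+Z.$$

Completing the square gives

$$Q_K=2\lambda'Y-\lambda'V_K\lambda+(Y-V_K\lambda)'V_K^{-1}(Y-V_K\lambda).\tag{3·4}$$

Also $\sum\lambda_if(t_i)=\eta\int gf^{(2)}$ with $g(t)=\min(t,1,J-t)$, so that

$$\lambda'V_K\lambda=\sum_i\lambda_i^2K_{1i}+\tau^2\eta^2\sum_{i>1}K_{2i}\int_{t_{i-1}}^{t_i}g^2.\tag{3·5}$$

Changing a main indicator from $\mathsf J$ to $\mathsf O$ lowers (3·5) by at least $\eta^2\{(10^6-1)\tau^2/3-99\}$. Changing an extra indicator from $\mathsf O$ to $\mathsf J$ raises it by exactly $0{\cdot}99\rho_a^2$. The last term of (3·4) is nonnegative, and is at most $Z'Z$ at $K^0$. Thus, for large $\eta$, an optimal $K$ agrees with $K^0$ at the main observations.

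Fix such a $K$. By (3·3), $Y-V_K\lambda=Z+O(\eta^{-1})$, and setting all $\delta_a=0$ changes $V_K$ by $O(\eta^{-2})$. Since $V_K\geqslant I$, the last term of (3·4) is within $O(\eta^{-1})$ of the penalised sum of squares (Wahba, 1978)

$$\min_f\Big[\sum_i\frac{\{Z_i-f(a_i)\}^2}{K_{1i}}+\beta\int(f^{(2)})^2+\frac{f(0)^2+f^{(1)}(0)^2}{c}\Big],$$

where $a_i$ is the integer part of $t_i$ and $\beta=10^{-6}\tau^{-2}$. Let $\bar x_a$ be the mean of the $Z_i$ with $a_i=a$, using weights $1/K_{1i}$. The minimum is

$$\sum_i(Z_i-\bar x_{a_i})^2/K_{1i}+6\beta\|\bar x\|^2+O(\beta^2)+O(c^{-1}).$$

Now combine the sum of squares at $a$ with the reductions $0{\cdot}99\rho_a^2$ coming from (3·5). If the two extra indicators at $a$ agree, the total is $0{\cdot}02\rho_a^2$. If they differ, it is smaller by $(0{\cdot}99\rho_a)^2/2{\cdot}01$, and $\bar x_a=\pm z_a$ according to their order. For small $\beta$ they therefore differ at every such $a$. By Lemma 3·1, there is a computable rational $q_1$ with

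$$\Big|\min_KQ_K-q_1-6\beta\min_s\Big(\sum_js_jw_j\Big)^2\Big|\leqslant\beta,$$

which decides the partition problem.

The logarithm of each implied constant above is polynomial in the bit length of the quantities chosen earlier. Hence $\tau$, $c$ and $\eta$ need only polynomially many bits. □

## 4. Change points and switching coefficients

### 4·1. *Linear trend with level and slope changes*

In the model of Gordon & Smith (1990), as analysed by Carter & Kohn (1996, § 4·2), the observation, level and slope errors have variances $\sigma^2$ times one of

$$(1,0,0),\quad(1,90,0),\quad(1,0,60),\quad(100,0,0).$$

The segments between changes are dependent, so the exact recursions for independent segments do not apply. Fearnhead & Liu (2011) give approximations for models with such dependence. We again take the initial state to be $N(0,cI_2)$.

**Corollary 4·1.** *If $\sigma^2$ has a prior as in Theorem 2·2, the posterior of this model is computable in time polynomial in $L$ for all data.*

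*Proof.* Use the multipliers $(100,90,60)$ at all times in the reference model. Then $V_K=V_0+\sigma^2V_{1K}$ and $S=V_0+\sigma^2S_1$, with $I\leqslant V_{1K}\leqslant S_1$ and $\mathrm{tr}(S_1)\leqslant250n^4$. Theorem 2·2 applies with $\kappa=250n^4$. □

### 4·2. *Nonexplosive switching models*

**Corollary 4·2.** *Let the coefficients of (2·1) be fixed functions of $K_i$ alone, with zero means and all error variances proportional to $\sigma^2$, whose prior is as in Theorem 2·2. Suppose that each observation contains an independent error of positive variance, and that products of $j$ transition matrices have norm bounded by a polynomial in $j$. Then the posterior is computable in time polynomial in $L$, for all data and every Markov prior on $K$.*

*Proof.* There are constants $c,C>0$ with $c\sigma^2I\leqslant V_K\leqslant Cn^C\sigma^2I$. Apply Theorem 2·2 with a white noise reference model. □

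The prior may forbid transitions, so this includes cases where updating one indicator at a time gives a reducible sampler.

## 5. Summing over the indicator variables

### 5·1. *A series for $p(Y\mid K)$*

Let $\iota=\sqrt{-1}$ and $\zeta\sim N(0,S^{-1})$, and define

$$z_K:=\iota\zeta'(M_K-Y)+\tfrac12\zeta'(S-V_K)\zeta.$$

Fourier inversion gives

$$p(Y\mid K)=N(0;0,S)\,E(e^{z_K}).\tag{5·1}$$

**Lemma 5·1.** *Suppose that $V_K\leqslant S\leqslant\kappa V_K$ and $(Y-M_K)'S^{-1}(Y-M_K)\leqslant\chi$. If*

$$D\geqslant3\kappa\{2\kappa\chi+n\log(2\kappa)+\log(1/\varepsilon)\},\tag{5·2}$$

*then $R_K:=\sum_{j=0}^DE(z_K^j)/j!$ approximates $E(e^{z_K})$ with relative error at most $\varepsilon$.*

*Proof.* The variable $W=\zeta'S\zeta$ is $\chi^2_n$, and

$$|z_K|\leqslant(\chi W)^{1/2}+\tfrac12(1-\kappa^{-1})W\leqslant\kappa\chi+\tfrac12\{1-(2\kappa)^{-1}\}W.$$

Put $\theta=1+(2\kappa)^{-1}$, so that $\theta\{1-(2\kappa)^{-1}\}=1-(2\kappa)^{-2}$. Then

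$$|E(e^{z_K})-R_K|\leqslant\theta^{-D}E(e^{\theta|z_K|})\leqslant\theta^{-D}e^{3\kappa\chi/2}(2\kappa)^n.$$

By (5·1),

$$E(e^{z_K})=(\det S/\det V_K)^{1/2}\exp\{-\tfrac12(Y-M_K)'V_K^{-1}(Y-M_K)\}\geqslant e^{-\kappa\chi/2}.$$

The result follows because $\log\theta\geqslant1/(3\kappa)$. □

### 5·2. *Backward recursions and algorithm*

Mark the coefficients of the reference model by bars. Its Kalman filter has the form

$$\nu_i=y_i-\bar h_i'\bar F_i\hat x_{i-1},\qquad\hat x_i=\bar F_i\hat x_{i-1}+k_i\nu_i,\qquad\hat x_0=0,$$

with innovation variances $f_i>0$. Writing $\nu=\Lambda Y$, we have $\Lambda S\Lambda'=\mathrm{diag}(f_i)$. We may therefore take $\zeta=\Lambda'\xi$, with the $\xi_i$ independent $N(0,1/f_i)$, and then $\zeta'S\zeta=\sum f_i\xi_i^2$. Transposing the filter gives

$$s_n=0,\qquad\zeta_i=\xi_i+k_i's_i,\qquad s_{i-1}=\bar F_i'(s_i-\bar h_i\zeta_i).\tag{5·3}$$

Similarly, under (2·1) the linear form $\sum\zeta_iy_i$ equals $\sum w_i'u_i$, where

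$$r_n=0,\qquad w_i=\Gamma_i'(r_i+h_i\zeta_i)+\gamma_i\zeta_i,\qquad r_{i-1}=F_i'(r_i+h_i\zeta_i).\tag{5·4}$$

Hence $\zeta'M_K=\sum w_i'\mu_i$ and $\zeta'V_K\zeta=\sum w_i'\Sigma_iw_i$. It follows that $z_K=\sum_iz_{i,K_i}$, where

$$z_{i,K_i}=\iota(w_i'\mu_i-\zeta_iy_i)+\tfrac12(f_i\xi_i^2-w_i'\Sigma_iw_i).\tag{5·5}$$

Given $K_i$, (5·5) is quadratic in $(r_i,s_i,\xi_i)$, and $(r_{i-1},s_{i-1})$ is linear in the same variables.

Consider nonnegative rational weights $\omega(K)=\prod_i\omega_i(K_{i-1},K_i)$, where $K_0$ has a single dummy value. They include the prior restricted to any product set.

*Algorithm* 5·1

*Step* 1. Compute $k_i$ and $f_i$ for the reference model, and choose $D$ by (5·2).

*Step* 2. Set $P_{0,K_0}=1$. For $i=1,\ldots,n$ and each value $k$ of $K_i$, compute the polynomial

$$P_{i,k}(r_i,s_i,t)=E\Big\{e^{tz_{i,k}}\sum_l\omega_i(l,k)P_{i-1,l}(r_{i-1},s_{i-1},t)\Big\}\pmod{t^{D+1}}.$$

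Here $t$ is a formal variable, $(r_{i-1},s_{i-1})$ is substituted from (5·3) and (5·4), and the expectation is over $\xi_i$ only.

*Step* 3. Return $\sum_kP_{n,k}(0,0,1)$.

**Lemma 5·2.** *Algorithm 5·1 returns $\sum_K\omega(K)R_K$ exactly, in time $L^{O(1)}D^{O(m)}$, where $L$ includes the weights.*

*Proof.* By induction, $P_{i,k}$ is the weighted sum, over $K_1,\ldots,K_i$ with $K_i=k$, of the truncated series for $E\{\exp(t\sum_{j\leqslant i}z_{j,K_j})\}$. The expectation is over $\xi_1,\ldots,\xi_i$, with the backward recursions started at $(r_i,s_i)$. This identifies the output.

The coefficient of $t^j$ has degree at most $2j$ in the other variables. Each step therefore multiplies and substitutes polynomials of degree $O(D)$ in $2m+2$ variables, and replaces powers of $\xi_i$ by their rational moments.

It remains to bound the size of the numbers. The $k_i$ and $f_i$ are ratios of determinants of covariance matrices whose entries have $L^{O(1)}$ bits. So the weights, the $1/f_i$ and the coefficients of (5·3)–(5·5) have a common denominator, with it and all numerators bounded by some $N=\exp(L^{O(1)})$. One step multiplies both the common denominator of the $P_{i,k}$ and the sum of the absolute values of their coefficients by at most $(DN)^{O(D)}$. All numbers therefore have bit length polynomial in $L$ and $D$. □

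**Lemma 5·3.** *For $N\geqslant L$, part* (i) *of Definition 2·1 implies part* (ii).

*Proof.* Order the $q^n$ sequences lexicographically. Each value of the posterior distribution function is a sum of at most $nq$ probabilities of product sets. Locate a uniform variable $U$ among these values by bisection, using $b$ bits of $U$ and accuracy $2^{-b}$. If a comparison is undecided, double $b$ and repeat with the same $U$.

The output is exact. A repetition requires $U$ to be within $2^{2-b}$ of one of $q^n$ points, which has probability at most $q^n2^{3-b}$. Starting with $b\geqslant2n\log_2q+6$ gives polynomial expected time. □

Equation (5·1) and Lemmas 5·1–5·3 prove Theorem 2·1.

### 5·3. *Unknown variances*

We use the exponential convergence of the trapezoidal rule; see Trefethen & Weideman (2014).

*Proof of Theorem* 2·2. Put $s=(\log\sigma^2,\log\tau^2)$ and $|s|=|s_1|+|s_2|$. The prior density $\pi(s)$ is proportional to $\prod_j\exp(-a_js_j-b_je^{-s_j})$, with $a_j,b_j>0$. Let

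$$g_K(s):=p(Y\mid K,s)\pi(s),\qquad Q_K(s):=Y'V_K(s)^{-1}Y.$$

We claim that there are a constant $c>0$ and a number $B$, polynomial in $L$, such that for $K\in\mathscr K$ and $|v_1|,|v_2|\leqslant\frac14$,

$$\int g_K(s)\,ds\geqslant e^{-B},\qquad|g_K(s+\iota v)|\leqslant\exp\{B-c|s|-Q_K(s)/3\}.\tag{5·6}$$

The matrices $V_{jK}$ have entries of polynomial bit length. Their norms, and that of $(V_{1K}+V_{2K})^{-1}$, are therefore at most $\exp(L^{O(1)})$. Integrating over a unit square at a suitable polynomial distance from the origin, on which $Q_K\leqslant1$ and $b_je^{-s_j}\leqslant1$, gives the first bound.

For the second, write

$$V_K(s+\iota v)=V_K(s)^{1/2}(I+\mathscr E)V_K(s)^{1/2}.$$

Here $\mathscr E=\sum_j(e^{\iota v_j}-1)B_j$, with $B_j\geqslant0$ and $B_1+B_2\leqslant I$. By the Cauchy–Schwarz inequality, $\mathscr E$ has operator norm at most $\frac14$. Thus $g_K$ is analytic in the strip, and

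$$|\det(I+\mathscr E)|\geqslant(3/4)^n,\qquad\mathrm{Re}\,Q_K(s+\iota v)\geqslant\tfrac23Q_K(s).$$

Moreover,

$$\det V_K(s)^{-1/2}\leqslant\exp(L^{O(1)})\prod_j\max(1,e^{-ns_j/2}).$$

For $s_j<0$, the prior factor $\exp(-b_je^{-s_j}\cos v_j)$ absorbs this growth, and a further factor $e^{(a_j+1)|s_j|}$, at a cost of $\exp(L^{O(1)})$. For $s_j>0$, the factor $e^{-a_js_j}$ gives the decay. This proves (5·6).

By shifting the contour, the Fourier transform of $g_K$ at $2\pi k/h$ is $O(e^{B-\pi|k|/(2h)})$. Take $h=\log(1+1/N)$, where the integer $N$ is a sufficiently large multiple of $B+\log(1/\varepsilon)$. Poisson summation then shows that $h^2\sum_{s\in h\mathbb Z^2}g_K(s)$ approximates $\int g_K$ with relative error at most $\varepsilon$.

Discard the nodes with $|s|>N$ or $Y'S(s)^{-1}Y>N$. Since $Q_K(s)\geqslant Y'S(s)^{-1}Y$, (5·6) shows that this adds relative error at most $\varepsilon$ for every $K\in\mathscr K$. Polynomially many nodes remain. At each of them the variances are rationals of polynomial length, and Lemmas 5·1 and 5·2 apply with $\chi=N$. Summing over the nodes and using Lemma 5·3 completes the proof. □

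The positive part of Theorem 2·4 follows by giving $e_i$ the covariance matrix $\sigma^2\sum_k\Omega_k$ in the reference model, for which $\kappa$ is constant.

### 5·4. *Dominated mixtures*

**Lemma 5·4.** *Let $G$ be dominated. In a $G$-model, let $S$ be the covariance matrix of $Y$ when every indicator selects a widest component, and suppose that $\kappa$ is given with $S\leqslant\kappa V_K$ for all $K$. Then, for every $Y$, the posterior is computable in time polynomial in $L+\kappa$.*

*The same holds if the component means are zero and their covariance matrices vary with $i$, provided that at each $i$ one of them, possibly singular, is the largest.*

*Proof.* Below, $C$ denotes constants depending only on $G$. Let $A_i$ be the coefficient matrix of $e_i$ in $Y$. Put $\lambda=S^{-1}Y$ and $a_i=A_i'\lambda$, and define

$$c_{ik}:=a_i'\alpha_k-\tfrac12a_i'\Delta_ka_i,\qquad b_K:=\sum_iA_i(\alpha_{K_i}-\Delta_{K_i}a_i).$$

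Since $V_K=S-\sum A_i\Delta_{K_i}A_i'$, we have $M_K+V_K\lambda-Y=b_K$. Completing the square gives

$$p(Y\mid K)=\exp\Big(-\tfrac12\lambda'Y+\sum_ic_{i,K_i}\Big)N(0;b_K,V_K).\tag{5·7}$$

By the Cauchy–Schwarz inequality and $\sum A_i\Delta_{K_i}A_i'\leqslant\sum A_i\Omega A_i'\leqslant S$,

$$b_K'S^{-1}b_K\leqslant Cn+2\sum_ia_i'\Delta_{K_i}a_i.\tag{5·8}$$

Let $K_i^*$ maximise $c_{ik}$ over the widest components, and call the maximum $c_i$. Domination gives $\alpha_k=\bar\alpha_k+\Delta_k\beta_k$ with $\bar\alpha_k\in\mathscr C$. Hence

$$c_{ik}\leqslant c_i+a_i'\Delta_k\beta_k-\tfrac12a_i'\Delta_ka_i\leqslant c_i+C-\tfrac14a_i'\Delta_ka_i.\tag{5·9}$$

Delete the value $k$ at time $i$ whenever $c_{ik}<c_i-B$. The last factor of (5·7) is always at most $\kappa^{n/2}N(0;0,S)$. At $K^*$ it is at least $e^{-Cn}N(0;0,S)$ by (5·8), and $p(K^*)\geqslant e^{-Cn}$. By (5·9), the deleted sequences therefore have posterior probability at most $\kappa^{n/2}e^{Cn-B}$. This is at most $\varepsilon$ for

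$$B=Cn+n\log\kappa+\log(1/\varepsilon).$$

For a retained value, (5·9) gives $a_i'\Delta_ka_i\leqslant4(B+C)$. The last factor of (5·7) is the likelihood of zero data in the model with error means $\alpha_k-\Delta_ka_i$. By (5·8), Lemma 5·1 applies to that model with $\chi=O(nB)$.

Run Algorithm 5·1 with zero weights for the deleted values. For the others use $p_k\exp(c_{ik}-c_i)$, rounded to relative accuracy $\varepsilon/n$. Together with Lemma 5·3, this proves the first statement.

With zero means, (5·8) and (5·9) hold with $C=0$, without requiring the largest covariance matrix to be constant or nonsingular. This proves the second statement. □

If every $\Omega_k$ is nonsingular, then $\Omega\leqslant\kappa\Omega_k$ for a constant $\kappa$. Theorem 2·3(i) follows.

## Appendix 1

### *Domination and log-concavity*

**Lemma A1·1.** *If the minimum of finitely many quadratic polynomials is convex, then it equals one of them.*

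*Proof.* Remove repetitions, so that the minimising polynomial is unique on a dense open set. If the conclusion fails, there are two points with different unique minimisers. On the segment joining them, the minimum passes from one univariate quadratic to another. Their difference changes sign there, so it has a simple root. The slope of the minimum therefore jumps downwards, contradicting convexity. □

When all $\Omega_k$ are nonsingular, put

$$\psi_k(e):=\tfrac12(e-\alpha_k)'\Omega_k^{-1}(e-\alpha_k),\qquad\psi:=\min_k\psi_k.$$

The density of $G$ is then within a constant factor of $e^{-\psi}$.

**Lemma A1·2.** *Suppose that all $\Omega_k$ are nonsingular and $G$ is not dominated. There are vector polynomials $e^+(T)$ and $e^-(T)$ with rational coefficients such that*

$$2\psi\{(e^++e^-)/2\}-\psi(e^+)-\psi(e^-)\to\infty\qquad(T\to\infty).\tag{A1·1}$$

*Proof.* Suppose first that no covariance matrix is the largest. Then

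$$T^{-2}\psi(Tv)\to\min_k\tfrac12v'\Omega_k^{-1}v,$$

and the limit is not convex by Lemma A1·1. It is continuous, so it violates midpoint convexity at some rational $v^+,v^-$. Take $e^\pm=Tv^\pm$.

Otherwise $\Omega$ exists, but some $\alpha_l$ lies outside the rational polyhedron $\mathscr C+\mathrm{range}(\Delta_l)$. By separation, there is a rational $a$ with $\Delta_la=0$ and $a'\alpha_l>a'\alpha_j$ for every widest $j$. Substitute $b=T^2a$ and $e=T^2\Omega a+Tv$ in the identity

$$\psi_k(e)-b'e+\tfrac12b'\Omega b=\psi_k(e-\Omega_kb)-b'\alpha_k+\tfrac12b'\Delta_kb.$$

After division by $T^2$, the right side tends to infinity unless $\Delta_ka=0$. Hence

$$T^{-2}\{\psi(e)-b'e+\tfrac12b'\Omega b\}\to\min_{k:\Delta_ka=0}\big(\tfrac12v'\Omega_k^{-1}v-a'\alpha_k\big).$$

No widest component attains this minimum at $v=0$. Every other component exceeds a widest one for some large $v$. By Lemma A1·1, the limit again violates midpoint convexity at some rational $v^\pm$. Affine terms cancel in (A1·1), so we may take $e^\pm=T^2\Omega a+Tv^\pm$. □

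*Proof of Theorem* 2·3(iii). A log-concave probability measure that is not concentrated on a hyperplane has a log-concave density (Borell, 1975). If $G$ is comparable to such a measure, all $\Omega_k$ are therefore nonsingular, and $\psi$ is within a constant of a convex function. This excludes (A1·1), so $G$ is dominated.

Conversely, assume the condition in (i), and define the convex function

$$\bar\psi(e):=\min_{\alpha\in\mathscr C}\tfrac12(e-\alpha)'\Omega^{-1}(e-\alpha).$$

Write the minimiser as a convex combination of the widest means. Averaging the corresponding $\psi_k(e)$ gives $\psi\leqslant\bar\psi+C$. Also, with $\alpha_k=\bar\alpha_k+\Delta_k\beta_k$ as in § 5·4,

$$\psi_k(e)=\sup_a\{a'(e-\bar\alpha_k)-\tfrac12a'\Omega a+\tfrac12a'\Delta_ka-a'\Delta_k\beta_k\}\geqslant\bar\psi(e)-\tfrac12\beta_k'\Delta_k\beta_k.$$

Thus we may take $\Pi$ with density proportional to $e^{-\bar\psi}$. □

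## Appendix 2

### *Proofs of hardness*

Here $c$ and $C$ are positive constants that do not depend on the partition instance or on the large integer $T$. A *block* consists of a bounded number of independent errors, linear observations of them with prescribed values, and a linear output $\xi$. Given its indicators and observations, $\xi$ is normal.

**Lemma A2·1.** *Suppose that $G$ fails the condition in Theorem 2·3*(i). *In time polynomial in $\log T$ one can construct a block whose indicator values fall into three classes, described conditionally on its observations:*

(i) *sharp values, for which $\xi$ has mean within $C/T$ of a sign $\pm1$ and standard deviation at most $C/T$, each sign having probability at least $c$;*

(ii) *wide values, for which the standard deviation is at least $c$;*

(iii) *rare values, of total probability at most $C/T$.*

*Proof.* A tilde denotes an independent copy, and $v$ is standard normal. If some $\Omega_k$ is singular, take a nonzero rational null vector $\ell$ of it and put $U=\ell'e$. Then $U$ has an atom and is not constant.

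*Case* 1: *$U$ has exactly one atom, $a$.* Observe $U+\tilde U+v/T=2a+1$, and put $\xi=U-\tilde U$. Pairs of degenerate components have exponentially small probability, while every other pair has probability bounded away from zero. Pairs with exactly one degenerate component give $\xi=\pm(1-v/T)$ and are sharp. The remaining pairs are wide.

*Case* 2: *$U$ has at least two atoms.* Let $a_1<a_2$ be the two smallest. Use the observation and output

$$U+\tilde U+v/T=a_1+a_2,\qquad\xi=(U-\tilde U)/(a_2-a_1).\tag{A2·1}$$

The pairs located at $(a_1,a_2)$ and $(a_2,a_1)$ give the observation a density of order $T$, and are sharp. All other pairs give it density $O(1)$, and are rare.

*Case* 3: *all $\Omega_k$ are nonsingular.* First observe $e+\tilde e=b(T):=e^+(T)+e^-(T)$, using Lemma A1·2. The pair $(k,l)$ then has probability proportional to a constant times $\exp(-Q_{kl})$, where

$$Q_{kl}:=\min\{\psi_k(e)+\psi_l(\tilde e):e+\tilde e=b\}.$$

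Given this pair, $e-\tilde e$ has constant covariance matrix, and its mean $\delta_{kl}=-\delta_{lk}$ is its value at the minimiser. Both $Q_{kl}$ and $\delta_{kl}$ are polynomials in $T$ with rational coefficients.

Call a pair active if $Q_{kl}-\min Q$ stays bounded as $T\to\infty$. Active pairs have probability at least $c$, and the others have probability $O(e^{-cT})$. For a pair attaining the minimum for all large $T$,

$$2\psi(b/2)\leqslant\psi_k(b/2)+\psi_l(b/2)\leqslant Q_{kl}+C|\delta_{kl}|^2\leqslant\psi(e^+)+\psi(e^-)+C|\delta_{kl}|^2.$$

By (A1·1), this $\delta_{kl}$ is not constant.

Let $j\geqslant1$ be the highest degree of any coordinate of an active $\delta_{kl}$, and let $U$ be that coordinate of $T^{-j}(e-\tilde e)$. Under each active pair, $U$ has standard deviation $O(1/T)$ and mean within $O(1/T)$ of a rational limit. By antisymmetry there are at least two distinct limits.

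Take a second copy of this construction, and apply (A2·1) with the two smallest limits. The new observation always has conditional variance of exact order $T^{-2}$. For the combinations located at $(a_1,a_2)$ or $(a_2,a_1)$, it deviates from its mean by $O(1/T)$. Its density is then of order $T$, and conditioning on it moves the mean of $\xi$ by $O(1/T)$. These combinations are sharp, and all others are exponentially rare. □

*Proof of Theorem* 2·3(ii). Given a partition instance $w_1,\ldots,w_N$, take $N$ independent blocks, followed by the observation

$$\sum_jw_j\xi_j+T^{-1/2}v=0.\tag{A2·2}$$

This is a $G$-model with $n=O(N)$ and $m=d+2$. The first $d$ state coordinates hold $e+\tilde e$, and are observed one at a time and then reset. One coordinate holds $U+\tilde U$, and one accumulates the sum in (A2·2). When nothing is to be observed, the observation is pure standard normal noise with value zero. Every $V_K$ is nonsingular.

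The likelihood of each block is a sum of boundedly many normal densities, so its logarithm is easily computed. It remains to consider the density of (A2·2) given the earlier observations. Take $T\geqslant C(\sum w_j)^2$.

If all blocks are sharp, with signs $s_j$, the left side of (A2·2) has mean within $T^{-1/2}$ of $\sum s_jw_j$ and variance between $1/T$ and $2/T$. Its density at zero is at least $cT^{1/2}$ if the signs solve the partition problem, and at most $C$ otherwise. If some block is wide, the density is at most $C$. Sequences with a rare block contribute at most $CNT^{-1/2}\leqslant C$ in total.

Thus the sequences that do not encode a solution contribute at most $C$. If a solution exists, those that encode one contribute at least $c^{N+1}T^{1/2}$. A sufficiently large $T$ with polynomially many bits separates the two cases, which proves NP-hardness.

For such $T$, if a solution exists, $K$ encodes one with posterior probability at least $\frac34$. A sampler with total variation error at most $\frac12$ would then find a solution with probability at least $\frac14$. Solutions can be checked, so NP = RP would follow. □

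*Proof of hardness in Theorem* 2·4. Use the same instance, with scale parameter 1 in the prior for $\sigma^2$. The means are zero, so Case 1 of Lemma A2·1 applies. If the prior has shape $\nu$, integrating out $\sigma^2$ makes $p(Y\mid K)$ a known multiple of

$$(\det V_K)^{-1/2}(1+Q_K/2)^{-n/2-\nu},\tag{A2·3}$$

where $V_K$ and $Q_K=Y'V_K^{-1}Y$ are evaluated at $\sigma^2=1$. Note that $N<n=O(N)$. There are three possibilities.

If some block has two degenerate components, then $Q_K\geqslant T^2$ and the first factor is at most $C^NT^{N+1/2}$. Hence (A2·3) is at most $C^N$.

If there is no such block but some block is wide, the first factor is itself at most $C^N$.

If all blocks are sharp, the first factor lies between $c^NT^{1/2}$ and $C^NT^{1/2}$. Signs that do not solve the partition problem give $Q_K\geqslant T/8$, so (A2·3) is again at most $C^N$. Signs that do solve it give $Q_K=O(N)$, so (A2·3) is at least $(CN)^{-CN}T^{1/2}$.

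Every sequence has prior probability at least $c^N$. A sufficiently large $T$ with polynomially many bits therefore separates the two cases. □
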